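# Minimal synaptic delay and optimal architecture for oscillations in randomly connected neuronal networks on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory neurons oscillate when their feedback is delayed, partly at the synapse and partly by conduction. We ask how the cells should be placed in order to oscillate with the least synaptic delay. We consider the mean-field limit of the inhibitory firing-rate network of Quiñinao and Touboul without input, in which cells at distance $r$ are connected with probability $e^{-\beta r}$ and interact with delay $\tau_s+r$. Among all compactly supported distributions of cells on a line, we determine exactly the least $\tau_s$ at which the rest state loses linear stability, whenever the gain allows this to happen. The optimum is a point mass above a critical value of $\beta$, and an explicit non-uniform density below it. As the gain $g$ grows with the other parameters fixed, the least delay is of order $g^{-1}$ for a point, $g^{-3/2}$ for the best uniform interval, and $g^{-2}\log^2g$ for the optimum. Finally, the subsets of a line are the only compact metric spaces on which conduction delays alone can never destabilize the network.

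## Introduction

Populations of inhibitory neurons are a basic source of fast brain rhythms. A rise in activity is followed, after a delay, by the inhibition it has recruited, and a sufficiently long delay sustains an oscillation [4, 9]. The synaptic part of this delay is the same for all pairs of cells. The conduction part depends on their positions, which also govern the probability that they are connected.

Quiñinao and Touboul [12], following [15], studied networks in which weights and delays are correlated in this way. For cells spread uniformly on an interval, they computed Hopf curves numerically from an averaged equation with distributed delays. They observed that an intermediate length minimizes the synaptic delay needed for oscillations, and that sparser connectivity raises this delay.

Much is known about delayed neural fields with a prescribed architecture. Stability criteria are given in [2, 18]. For exponential kernels, the spectrum is computed on a homogeneous interval in [17] and studied on planar domains in [13]. Rings are treated in the recent work [11]. We know of no result that optimizes the oscillation threshold over the distribution of the cells.

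This paper asks for the optimal *shape* of the network of [12], and in particular whether a good shape can dispense with the synaptic delay altogether. We solve the optimization problem on the line for every $\beta\ge0$. The optimal delay is always positive, and this property characterizes the line among metric spaces. Under strong inhibition the optimum beats every uniform interval by a power of the gain.

The main tool is a sharp eigenvalue inequality for the kernel $e^{-s|x-y|}$ with complex $s$. It refines, for potentials of constant phase, the bound of Abramov, Aslanyan and Davies [1] for complex Schrödinger operators. A sharp angle-dependent bound on the half-line, for potentials of arbitrary phase, is in [7]. The idea of treating a complex eigenvalue optimization as a control problem for a Riccati equation appears in the work of Karabash, Koch and Verbytskyi on resonances [8]. Here we prove global optimality by a comparison identity in the spirit of Picone's.

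Section 1 describes the model and Section 2 states the main results. Section 3 applies them to the roles of connectivity and gain. The proofs are in Section 4, except for the mean-field limit, which is in Appendix A.

## 1 Setting of the problem

Let $(\Gamma,d)$ be a compact metric space and $\mu$ a probability measure on $\Gamma$, which we call the *architecture*. The positions $r_1,\dots,r_N$ are independent with law $\mu$. Given the positions, the weights $w_{ij}$ are independent Bernoulli variables with mean $e^{-\beta d(r_i,r_j)}$, and $\tau_{ij}=\tau_s+d(r_i,r_j)$. The potentials satisfy
$$
dX^i_t=\Big(-\frac{X^i_t}{\theta}+\frac{\bar J}{N}\sum_{j=1}^Nw_{ij}S(X^j_{t-\tau_{ij}})\Big)dt+\lambda\,dW^i_t,\qquad S(x)=\frac1{\sqrt{2\pi}}\int_0^xe^{-y^2/2}dy. \tag{1.1}
$$
Throughout, $\theta>0$, $\beta,\tau_s,\lambda\ge0$ and $\bar J<0$. The model of [12, Section 3.2] is the case where $\mu$ is uniform on $[0,a]$.

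Let $Y^i$ be the stationary solutions of $dY^i=-Y^i\,dt/\theta+\lambda\,dW^i$. They are independent of each other and of the environment, and have variance $v^*=\lambda^2\theta/2$. We take $X^i_t=u^0(t,r_i)+Y^i_t$ for $t\le0$, with $u^0$ bounded and continuous. Set
$$
f(u)=\mathbb E\,S(u+Y^i_t)=S\Big(\frac{u}{\sqrt{1+v^*}}\Big),\qquad g=|\bar J|f'(0).
$$
We call $g$ the *gain*. The limit equation is
$$
\partial_tu(t,x)=-\frac{u(t,x)}\theta+\bar J\int_\Gamma e^{-\beta d(x,y)}f\big(u(t-\tau_s-d(x,y),y)\big)\mu(dy), \tag{1.2}
$$
with $u=u^0$ for $t\le0$.

Let $K_s$ be the operator on $L^2(\mu)$ with kernel $e^{-sd(x,y)}$. A number $\xi\neq-1/\theta$ is a *characteristic exponent* of the rest state $u=0$ if, for some $\phi\ne0$,
$$
\phi=cK_{\xi+\beta}\phi,\qquad c=-\frac{ge^{-\xi\tau_s}}{\xi+1/\theta}. \tag{1.3}
$$
The rest state is *linearly stable* if no exponent has $\operatorname{Re}\xi\ge0$. Let $\tau_c(\mu)\in[0,\infty]$ be the least $\tau_s$ for which it is not. When finite, this value is attained, since such exponents satisfy $|\xi+1/\theta|\le g$ and $K_s$ is compact and continuous in $s$.

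On the line, $K_s$ is positive semidefinite for $s\ge0$, so no exponent is real and nonnegative. In particular $\tau_c=\infty$ if $g\theta\le1$. If $g\theta>1$, a point mass has the classical threshold
$$
\tau^0(g)=\frac{\pi-\arctan\theta\omega_0}{\omega_0},\qquad\omega_0=\sqrt{g^2-\theta^{-2}}.
$$

## 2 Main results

We begin with the link between (1.1) and (1.2). It follows from the standard coupling method [14, 16] and is included for completeness.

**Proposition 1.** *Equation (1.2) has a unique continuous solution. For every $T>0$, with expectation over both noise and environment,*
$$
\mathbb E\sup_{0\le t\le T}\big|X^i_t-u(t,r_i)-Y^i_t\big|\le C_TN^{-1/2}.
$$

### 2.1 A sharp eigenvalue inequality on the line

For $0\le\alpha<\delta\le\pi/2$ and $\sigma\in[0,\pi]$, let $\eta=\arcsin(\sin\alpha\sin\sigma)\in[0,\alpha]$, and define
$$
M(\alpha,\delta)=\cos\alpha+\frac12\int_0^\pi\sin\eta\,\cot(\delta-\eta)\,d\sigma. \tag{2.1}
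$$
This function is nonincreasing in $\delta$. In terms of the complete elliptic integrals of modulus $\sin\alpha$,
$$
M(\alpha,\tfrac\pi2)=\cos\alpha+\mathbf K(\sin\alpha)-\mathbf E(\sin\alpha)=\log\frac1{\pi/2-\alpha}+O(1). \tag{2.2}
$$

For $s=|s|e^{i\delta}\ne0$ and $\alpha>0$, let $\mu_{\alpha,s}$ be the measure whose density at the point $x_*(\sigma)$ is $p(\sigma)$, where
$$
x_*(\sigma)=\frac1{2|s|}\int_0^\sigma\frac{\sin(\alpha+\eta)}{\cos\eta\,\sin(\delta-\eta)}\,d\sigma',\qquad
p=\frac{|s|}{M}\,\frac{\sin\alpha\sin\delta\cos^2\eta+\cos\alpha\cos\delta\sin^2\eta}{\sin^2(\alpha+\eta)}. \tag{2.3}
$$
We will see that it has mass one. Let $\mu_{0,s}$ be a point mass.

**Theorem 2.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R$, and let $s\ne0$ have argument $\delta\in(0,\pi/2]$. Let $1/c$ be a nonzero eigenvalue of $K_s$ and $\alpha=\arg c$. Then $|\alpha|<\delta$, $|c|\ge1$, and*
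$$
|c|\ge M(\alpha,\delta)\qquad\text{if }\alpha\ge0.
$$
*For every $\alpha\in[0,\delta)$, equality is attained by $\mu_{\alpha,s}$, with an algebraically simple eigenvalue and an eigenfunction $\phi_*$ of argument $\eta/2$. If $\delta<\pi/2$, only the translates of $\mu_{\alpha,s}$ attain equality.*

The bound of [1] corresponds to $|c|\ge1$.

### 2.2 The minimal synaptic delay

Write $\delta(\omega)=\arg(\beta+i\omega)$. We call $(\alpha,\omega)$ *admissible* if
$$
\omega>0,\qquad0\le\alpha<\delta(\omega),\qquad M(\alpha,\delta(\omega))\sqrt{\omega^2+\theta^{-2}}\le g, \tag{2.4}
$$
and we set
$$
\tau^*=\min_{(\alpha,\omega)\text{ admissible}}\frac{\pi-\alpha-\arctan\theta\omega}{\omega}. \tag{2.5}
$$

**Theorem 3 (Optimal architecture).** *Assume $g\theta>1$. The minimum (2.5) exists and is positive, and the following hold.*

1. *Every compactly supported architecture on $\mathbb R$ satisfies $\tau_c(\mu)\ge\tau^*$.*
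2. *Equality holds for $\mu=\mu_{\alpha,\beta+i\omega}$, where $(\alpha,\omega)$ is any minimizer. If $\beta>0$, it holds only for the translates of these measures.*
3. *Take the minimizer with the largest $\omega$ and the corresponding architecture. As $\tau_s$ increases through $\tau^*$, a pair of exponents crosses the imaginary axis at $\pm i\omega$ with positive speed. Equation (1.2) has a branch of periodic solutions*
$$
u_\varepsilon(t,x)=\varepsilon\operatorname{Re}\big(e^{i\nu_\varepsilon t}\phi_*(x)\big)+o(\varepsilon)
$$
*at delays $\tau_s=\tau_\varepsilon$, with $(\nu_\varepsilon,\tau_\varepsilon)\to(\omega,\tau^*)$ as $\varepsilon\to0$.*

The emerging rhythm is nearly synchronous, since the phases of any two cells differ at onset by at most $\alpha/2<\pi/4$.

When $\alpha>0$, the optimal density is symmetric and increases from the centre to the ends, by the factor
$$
\frac{4}{1+\tan\alpha\cot\delta}\in(2,4].
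$$
For $\beta=0$ this factor is exactly $4$, and the network has length $(\alpha+\sin\alpha\,\mathbf K(\sin\alpha))/\omega$.

### 2.3 Networks without synaptic delay

**Theorem 4 (Characterization of the line).** *Let $\tau_s=0$ and fix $\theta>0$.*

1. *If $\Gamma$ is isometric to a subset of $\mathbb R$, then for all $\mu$, $\beta$ and $g$, every solution of (1.2) tends to $0$ uniformly.*
2. *Otherwise there are a measure $\mu$, uniform on three or four points of $\Gamma$, and $\beta_0>0$ with the following property. For each $\beta<\beta_0$ there are arbitrarily large gains at which the rest state has a non-real exponent with positive real part.*

## 3 Application: the roles of connectivity and gain

### 3.1 The effect of the connectivity factor

Spreading the cells out adds conduction delay but removes connections. The balance between the two effects changes at an explicit value of $\beta$.

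**Proposition 5.** *Assume $g\theta>1$ and let*
$$
\beta_c=\frac{g^2-\theta^{-2}}{g^2\tau^0+1/\theta}.
$$
*The delay $\tau^*$ is nondecreasing in $\beta$. If $\beta<\beta_c$, then $\tau^*<\tau^0$ and every minimizer has $\alpha>0$. If $\beta\ge\beta_c$, then $\tau^*=\tau^0$ and point masses are the only optimal architectures on the line.*

As an illustration, take the parameters of [12, Figure 1]: $\theta=3$, $\bar J=-5$, $\lambda=1$, $\beta=0.1$. The formulas give $\tau^0\approx1.51$, $\beta_c\approx0.54$ and $\tau^*\approx1.28$. Oscillations are simulated there at $\tau_s=1.3$, just above this bound.

### 3.2 The effect of strong inhibition

Let $\tau^{\rm unif}$ be the infimum of $\tau_c$ over the uniform distributions on intervals.

**Theorem 6.** *Fix $\theta>0$ and $\beta\ge0$, and let $\Lambda=\beta+1/\theta$. As $g\to\infty$,*
$$
\tau^0\sim\frac{\pi}{2g},\qquad\tau^{\rm unif}\sim\frac{\pi\sqrt{2\Lambda}}{g^{3/2}},\qquad\tau^*\sim\frac{\Lambda\log^2g}{g^2}.
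$$

### 3.3 Comparison with the averaged equation

The dispersion relation used in [12] is (1.3) with $K_s$ replaced by the scalar $\langle1,K_s1\rangle$. On the uniform interval this scalar equals
$$
\frac2\zeta\Big(1-\frac{1-e^{-\zeta}}\zeta\Big),\qquad\zeta=as.
$$
For $s=\beta+i\omega$ and $a=2\pi/\omega$, it is $1/(i\pi)+O(1/\omega)$ and has nonnegative real part. The averaged relation therefore has an imaginary root with $\omega\sim g/\pi$ at a delay $\tau_s=O(g^{-2})$.

By Theorems 3 and 6, every network on a line is linearly stable at that delay when $g$ is large. So the averaged equation, proposed in [12, Theorem 4] as the annealed limit, does not give the threshold of the network on an interval. The true optimal delay for intervals has a different exponent, $3/2$.

## 4 Proofs

**Proof of Theorem 2.** After a dilation we may assume $|s|=1$. The Hilbert–Schmidt norm of $K_s$ is at most $1$, so $|c|\ge1$. It is less than $1$ if $\delta<\pi/2$ and $\mu$ is not a point mass. Since $M(0,\delta)=1$, this settles the case $\alpha=0$.

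*The eigenvalue problem as a differential system.* Let $\phi=cK_s\phi\ne0$, extended to $\mathbb R$ by this formula. Consider the graph of $x\mapsto|c|\,\mu((-\infty,x])$ over the convex hull of the support, with its jumps filled by vertical segments. Parametrize it as $(x(\ell),m(\ell))$, $\ell\in[\ell_-,\ell_+]$, with $dx+dm=d\ell$. Both coordinates are Lipschitz and nondecreasing, and $0<m<|c|$ in the interior. Put
$$
R(\ell)=e^{i\alpha}\int_{\ell_-}^\ell e^{-s(x(\ell)-x)}\phi\,dm,\qquad L(\ell)=e^{i\alpha}\int_\ell^{\ell_+}e^{-s(x-x(\ell))}\phi\,dm.
$$
Then $\phi=R+L$. With $\psi=s(L-R)$ we have
$$
d\phi=\psi\,dx,\qquad d\psi=s^2\phi\,dx-2e^{i(\alpha+\delta)}\phi\,dm,\qquad\psi(\ell_\pm)=\mp s\phi(\ell_\pm). \tag{4.1}
$$
By uniqueness for linear equations, $(\phi,\psi)$ never vanishes. Hence $\phi(\ell_\pm)\ne0$, and the eigenspace is one-dimensional. Integrating $d(\bar\phi\psi)$ gives
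$$
2c\int|\phi|^2d\mu=\frac1s\int|\psi|^2dx+s\int|\phi|^2dx+|\phi(\ell_-)|^2+|\phi(\ell_+)|^2, \tag{4.2}
$$
so $|\alpha|<\delta$. From now on $0<\alpha<\delta$.

*The extremal solution.* Let $y=\sin\alpha\cos\sigma$. Then
$$
y^2=\sin(\alpha+\eta)\sin(\alpha-\eta),\qquad dy=-\sin\eta\,d\sigma,\qquad d\eta=\frac{y}{\cos\eta}\,d\sigma.
$$
Define
$$
W=\frac{y\,e^{i(\delta-\eta)}}{\sin(\alpha+\eta)},\qquad q=s^2-W^2=\frac{\sin2\eta}{\sin(\alpha+\eta)}\,e^{i(2\delta+\alpha-\eta)}. \tag{4.3}
$$
We have $W(0)=s$, $W(\pi)=-s$, and
$$
e^{-i(\alpha+\delta)}W=y\big(\cot(\alpha+\eta)-i\big),\qquad e^{-i(\alpha+\delta)}q\,dx_*=\sin\eta\,\big(\cot(\delta-\eta)+i\big)d\sigma.
$$
Subtract the differential of the first expression from the second. The imaginary parts cancel, and we obtain
$$
dW=q\,dx_*-2e^{i(\alpha+\delta)}dm_*, \tag{4.4}
$$
where $m_*(0)=0$ and
$$
2\,dm_*=\sin\eta\cot(\delta-\eta)\,d\sigma-d\big(y\cot(\alpha+\eta)\big)
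=\frac{\sin\alpha\sin\delta\cos^2\eta+\cos\alpha\cos\delta\sin^2\eta}{\cos\eta\,\sin(\delta-\eta)\sin(\alpha+\eta)}\,d\sigma.
$$
The first form gives $m_*(\pi)=M$. The second shows that $m_*$ is a diffeomorphism from $[0,\pi]$ onto $[0,M]$, and that $dm_*=Mp\,dx_*$. Thus $\mu_{\alpha,s}$ is a probability measure.

Let $\phi_*=\exp\int_0^\sigma W\,dx_*$. By (4.4), the pair $(\phi_*,W\phi_*)$ solves (4.1) along $(x_*,m_*)$. The difference $h=\phi_*-Me^{i\alpha}K_s\phi_*$ therefore solves $h''=s^2h$ with the boundary conditions of (4.1), and so vanishes. Hence $1/(Me^{i\alpha})$ is an eigenvalue for $\mu_{\alpha,s}$.

Formulas (2.3) and (4.3) also give
$$
2\operatorname{Im}W\,dx_*=d\eta, \tag{4.5}
$$
so $\arg\phi_*=\eta/2$. In particular $\int\phi_*^2\,d\mu_{\alpha,s}\ne0$. Since the kernel is symmetric, this excludes a generalized eigenvector, and the eigenvalue is algebraically simple.

*A comparison identity.* Return to an arbitrary $\mu$, and suppose $|c|\le M$. We compare the two solutions at equal mass. Define $\sigma(\ell)$ by $m_*(\sigma)=m(\ell)$, and regard $W$, $q$ and $x_*$ as functions of $\ell$. Set $z=\psi-W\phi$. The terms in $dm$ cancel between (4.1) and (4.4), leaving
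$$
d\phi=(z+W\phi)\,dx,\qquad dz=(q\phi-Wz)\,dx-q\phi\,dx_*. \tag{4.6}
$$
For $0<\sigma<\pi$ define
$$
n=\frac{i\bar q}{|q|},\qquad A=-\frac{2\operatorname{Im}W}{|q|}=-\cot\sigma\,(\sin\delta-\cos\delta\tan\eta),\qquad H=A|z|^2+2\operatorname{Re}(n\bar\phi z).
$$
We have
$$
\frac{dA}{d\sigma}=\frac{\sin\delta-\cos\delta\tan\eta}{\sin^2\sigma}+\frac{y\cot\sigma\cos\delta}{\cos^3\eta}>0.
$$
By (4.3) and (4.5),
$$
dn=A\bar q\,dx_*,\qquad\operatorname{Re}(nq)=0,\qquad n(\bar W-W)=-A\bar q,\qquad\operatorname{Re}n-A\operatorname{Re}W=\frac{\sin2\delta}{|q|}.
$$
Now differentiate $H$ using (4.6). The first two identities cancel all terms in $dx_*$. The second and third cancel the terms in $|\phi|^2dx$ and $\bar\phi z\,dx$. By the fourth, what remains is
$$
dH=|z|^2\Big(dA+\frac{2\sin2\delta}{|q|}\,dx\Big)\ge0. \tag{4.7}
$$

*Conclusion.* As $\ell\downarrow\ell_-$, we have $z=-2sR+(s-W)\phi=O(\sigma)$ and $A=O(1/\sigma)$, so $H\to0$. Hence $H\ge0$ throughout.

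Suppose $|c|<M$. At $\ell_+$ we then have $0<\sigma<\pi$, so $q\ne0$, and $z=-(s+W)\phi$. Substitution gives
$$
H(\ell_+)=-\frac{2\sin\delta}{|q|}\,|s+W|^2|\phi|^2<0.
$$
This contradiction proves $|c|\ge M$.

If $|c|=M$, then $H\to0$ at $\ell_+$ as well, by the same estimate as at $\ell_-$. When $\delta<\pi/2$, identity (4.7) forces $z\equiv0$. Then $\phi$ never vanishes, and (4.6) gives $dx=dx_*$. So $\mu$ is a translate of $\mu_{\alpha,s}$. $\square$

**Proof of Theorem 3.** *Existence of a minimizer.* The pair $(0,\omega_0)$ is admissible. Theorem 2 gives $M\ge1$, so all admissible pairs have $\omega\le\omega_0$. The objective in (2.5) is positive, and tends to infinity as $\omega\to0$.

When $\alpha=\delta>0$, the integral in (2.1) diverges at $\sigma=\pi/2$. By Fatou's lemma, $\delta(\omega)-\alpha$ is therefore bounded below on sublevel sets. These sets are compact, and the minimum exists. At a minimizer the last constraint in (2.4) is an equality, since otherwise a slightly larger $\omega$ would do better.

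*The lower bound.* Let $\xi=\rho+i\omega$ be an exponent with $\rho\ge0$. It is not real, and by conjugation we may assume $\omega>0$. Let $c$ be as in (1.3), $\alpha=\arg c$, $\alpha_+=\max(\alpha,0)$ and $\delta=\arg(\xi+\beta)\le\delta(\omega)$. By Theorem 2, $|\alpha|<\delta$ and
$$
M(\alpha_+,\delta(\omega))\le M(\alpha_+,\delta)\le|c|\le\frac g{\sqrt{\omega^2+\theta^{-2}}}. \tag{4.8}
$$
So $(\alpha_+,\omega)$ is admissible. Moreover $\omega\tau_s\ge0$ is congruent modulo $2\pi$ to $\pi-\alpha-\arg(\xi+1/\theta)$, which lies in $(0,2\pi)$. Therefore
$$
\omega\tau_s\ge\pi-\alpha-\arg(\xi+1/\theta)\ge\pi-\alpha_+-\arctan\theta\omega\ge\omega\tau^*. \tag{4.9}
$$

*Equality.* If $\tau_s=\tau^*$, then (4.9) forces $\rho=0$ and $\alpha\ge0$, and $(\alpha,\omega)$ is a minimizer. Then (4.8) gives $|c|=M(\alpha,\delta(\omega))$. For $\beta>0$, Theorem 2 identifies $\mu$.

Conversely, every minimizer satisfies
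$$
Me^{i\alpha}=-\frac{ge^{-i\omega\tau^*}}{i\omega+1/\theta}.
$$
So $i\omega$ is an exponent for $\mu_{\alpha,\beta+i\omega}$ at $\tau_s=\tau^*$.

*Transversality.* Fix this measure $\mu$. Its simple eigenvalue $1/c(s)$ is analytic near $s=\beta+i\omega$. First-order perturbation theory for a symmetric kernel gives
$$
\frac{c'}c=\frac{c\iint|x-y|e^{-s|x-y|}\phi_*(x)\phi_*(y)\,\mu(dx)\mu(dy)}{\int\phi_*^2\,d\mu}=\frac{2\int RL\,dx}{c\int\phi_*^2\,d\mu}.
$$
For $\alpha>0$, in the normalization $|s|=1$, we have $4s^2RL=q\phi_*^2$. This has the constant argument $2\delta+\alpha$, so $RL/c\ge0$. Since $\arg\phi_*^2\in[0,\alpha]$, we get $\operatorname{Im}(c'/c)\le0$. For $\alpha=0$ we have $c'=0$. In both cases
$$
B:=\frac1{i\omega+1/\theta}+\tau^*+\frac{c'}c\qquad\text{satisfies}\qquad\operatorname{Im}B<0.
$$
Differentiating $(\xi+1/\theta)\,c(\xi+\beta)\,e^{\xi\tau_s}=-g$ gives $d\xi/d\tau_s=-i\omega/B$, which has positive real part.

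*Periodic solutions.* We use the implicit function approach of [5]. On real continuous functions on $(\mathbb R/2\pi\mathbb Z)\times\Gamma$, define
$$
(G_{\nu,\tau}h)(t,x)=|\bar J|\int_0^\infty\!\!\int e^{-r/\theta-\beta|x-y|}\,h\big(t-\nu(r+\tau+|x-y|),y\big)\,\mu(dy)\,dr.
$$
The function $\varepsilon w(\nu t,x)$ solves (1.2) with $\tau_s=\tau$ if
$$
F(\varepsilon,\nu,\tau,w):=w+G_{\nu,\tau}\big[f(\varepsilon w)/\varepsilon\big]=0.
$$
The integration in $r$ gains one time derivative. Hence $G_{\nu,\tau}$ is compact and $F$ is $C^1$, including at $\varepsilon=0$.

Take the minimizer with the largest $\omega$. By the equality analysis, $ik\omega$ is not an exponent for any integer $k\ne\pm1$. The linear map $F(0,\omega,\tau^*,\cdot)$ therefore has as its kernel the span of $w_0=\operatorname{Re}(e^{it}\phi_*)$ and $\operatorname{Im}(e^{it}\phi_*)$. By symmetry and the Fredholm alternative, its range is the kernel of
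$$
\Pi w=\iint e^{-it}\phi_*\,w\,d\mu\,dt\in\mathbb C.
$$
Since $\int\phi_*^2\,d\mu\ne0$, this range is complementary to the kernel. The differential of $\Pi F(0,\nu,\tau,w_0)$ at $(\omega,\tau^*)$ is
$$
i\pi\,(B\,d\nu+\omega\,d\tau)\int\phi_*^2\,d\mu.
$$
It is an isomorphism from $\mathbb R^2$ onto $\mathbb C$, because $\operatorname{Im}B\ne0$. The implicit function theorem, with unknowns $\nu$, $\tau$ and $w-w_0\in\ker\Pi$, gives the branch. $\square$

**Proof of Theorem 4.** *Part 1.* This is a passivity argument of Popov type [6]. Let $h=f(u)$ and $\Phi(u)=\int_0^uf\ge0$. Multiplying (1.2) by $h$ gives
$$
\frac d{dt}\int\Phi(u)\,d\mu+\frac1\theta\int uf(u)\,d\mu=-|\bar J|\iint e^{-\beta|x-y|}h(t,x)\,h(t-|x-y|,y)\,\mu(dx)\mu(dy).
$$
Integrate over $[0,T]$. Replacing $h$ by $h_T=h\mathbf 1_{[0,T]}$ on the right changes the result by an amount bounded independently of $T$. By Plancherel's theorem, the resulting triple integral equals
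$$
\frac1{2\pi}\int\!\!\iint e^{-\beta|x-y|}\cos\big(\omega(x-y)\big)\,\overline{\hat h_T(\omega,x)}\,\hat h_T(\omega,y)\,\mu(dx)\mu(dy)\,d\omega.
$$
This is nonnegative, because $e^{-\beta|x|}\cos\omega x$ is positive definite. Hence $\int_0^\infty\!\int uf(u)\,d\mu\,dt<\infty$.

Both $u$ and $\partial_tu$ are bounded, so $\int uf(u)\,d\mu\to0$, and thus $h(t,\cdot)\to0$ in $L^1(\mu)$. Variation of constants now gives
$$
\|u(t)\|_\infty\le Ce^{-t/\theta}+C\int_0^te^{-(t-r)/\theta}\|h(r)\|_{L^1(\mu)}\,dr\longrightarrow0.
$$

*Part 2.* We use a theorem of Menger [10]. If every triple of points of a metric space embeds in $\mathbb R$, then either the space embeds in $\mathbb R$, or it consists of four points with
$$
d_{12}=d_{34}=a,\qquad d_{23}=d_{14}=b,\qquad d_{13}=d_{24}=a+b.
$$

Suppose first that some triple does not embed. Its distances can be written $d_{jk}=a_j+a_k$ with $a_1,a_2,a_3>0$. For the uniform measure on this triple,
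$$
3K_s=\operatorname{diag}(1-v_j^2)+vv^{\mathsf T},\qquad v_j=e^{-sa_j}.
$$
Consequently
$$
\det(3K_s)=\tfrac12\big(C(s)-1\big)\prod_j(1-v_j^2),\qquad C(s)=\sum_{j=1}^3\coth(sa_j).
$$
The function $C$ has positive real part in the right half-plane, and is imaginary or infinite on its boundary. If $C$ omitted the value $1$ in the half-plane, then $\log|(C+1)/(C-1)|$ would be a positive harmonic function vanishing continuously on the boundary. Such a function is a multiple of $\operatorname{Re}s$ [3, Chapter 7]. But this one tends to $\log2$ as $s\to+\infty$.

So $\det K_s$ vanishes at some $s_0$ with $\operatorname{Re}s_0>0$. This point is not real, since $C>3$ on the positive axis. By Hurwitz's theorem, for large $g$ the function
$$
\xi\mapsto\det\big(K_{\xi+\beta}+(\xi+1/\theta)/g\big)
$$
has a zero near $s_0-\beta$. Take $\beta_0=\operatorname{Re}s_0$.

In the four-point case, the uniform measure has the eigenvalue
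$$
\kappa(s)=\tfrac14(1-e^{-sa})(1-e^{-sb}),
$$
which is equivalent to $abs^2/4$ at $0$. Hence $\kappa(s_0)=-i\kappa_0$ for some $\kappa_0>0$ and some small $s_0$ with argument close to $-\pi/4$. Choose $\omega_n\to+\infty$ with $e^{i\omega_na}\to1$ and $e^{i\omega_nb}\to1$, and set $g_n=\omega_n/\kappa_0$. Then, locally uniformly in $s$,
$$
\kappa(s+i\omega_n)+\frac{s+i\omega_n-\beta+1/\theta}{g_n}\longrightarrow\kappa(s)+i\kappa_0.
$$
Hurwitz's theorem gives exponents $s_0-\beta+i\omega_n+o(1)$. Again take $\beta_0=\operatorname{Re}s_0$. $\square$

**Proof of Proposition 5.** The admissible set shrinks as $\beta$ increases, which gives monotonicity.

Expanding (2.1) in powers of $\cot\delta$, and changing variables from $\sigma$ to $\eta$, gives
$$
M(\alpha,\delta)=M(\alpha,\tfrac\pi2)+\sum_{k\ge1}\cot^k\!\delta\int_0^\alpha\frac{\tan^k\eta\;d\eta}{\sqrt{\sin^2\alpha-\sin^2\eta}}.
$$
We have $\tan\eta\ge\eta$ and $\sin^2\alpha-\sin^2\eta\le\alpha^2-\eta^2$. So the $k$-th integral is at least $\alpha^k\int_0^{\pi/2}\sin^k\ge\alpha^k/k!$. Since $M(\alpha,\pi/2)\ge1$, it follows that $M\ge e^{\alpha\cot\delta}$.

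A direct computation gives
$$
-g\,\frac{d\tau^0}{dg}=\frac{\tau^0+1/(\theta g^2)}{1-(\theta g)^{-2}}=\frac1{\beta_c},
$$
which is strictly decreasing in $g$. So $\tau^0$ is a strictly convex function of $\log g$.

For an admissible pair put $r=\alpha/\omega$, so that $\alpha\cot\delta(\omega)=\beta r$. Then $\sqrt{\omega^2+\theta^{-2}}\le ge^{-\beta r}$, and the objective in (2.5) is at least
$$
\tau^0(ge^{-\beta r})-r\ \ge\ \tau^0(g)+(\beta/\beta_c-1)\,r.
$$
The last inequality is strict if $\beta r>0$. Together with Theorem 3, this settles the case $\beta\ge\beta_c$.

For $\beta<\beta_c$, use $M=1+\alpha\cot\delta+O(\alpha^2)$. For a suitable constant $C$ and small $r>0$, the pair defined by $\sqrt{\omega^2+\theta^{-2}}=ge^{-\beta r-Cr^2}$ and $\alpha=\omega r$ is admissible. Its objective is $\tau^0+(\beta/\beta_c-1)r+O(r^2)<\tau^0$. Pairs with $\alpha=0$ give at least $\tau^0$, so they are not minimizers. $\square$

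**Proof of Theorem 6.** The estimate for $\tau^0$ is immediate. For the other two, note that
$$
\pi-\alpha-\arctan\theta\omega=\big(\delta(\omega)-\alpha\big)+\arctan\frac\beta\omega+\arctan\frac1{\theta\omega}. \tag{4.10}
$$

*Upper bound for $\tau^*$.* In the variable $y=\sin\alpha\cos\sigma$, we have $M=\cos\alpha+\int_0^{\sin\alpha}\cot(\delta-\eta)\,dy$. Let $\gamma^2=\sin(\delta-\alpha)\sin(\delta+\alpha)$, with $\gamma>0$. Then
$$
\cot(\delta-\eta)\le\frac{\sin(\delta+\eta)}{\sin^2\delta-\sin^2\eta}\le\frac{2\cos\alpha+y}{\gamma^2+y^2},\qquad\text{so}\qquad M\le\log\frac1\gamma+\frac{\pi\cos\alpha}\gamma+2.
$$
Fix $\epsilon\in(0,1)$, and take $\omega=(1-\epsilon)g/\log g$ and $\alpha=\delta(\omega)-1/g$. Then $\gamma^2$ is comparable to $(\cos\alpha)/g$, and $\sin(1/g)\le\cos\alpha=O(\log g/g)$. Hence $M\le\log g+O(\sqrt{\log g})$, and the pair is admissible for large $g$. By (4.10) its objective is equivalent to $\Lambda/\omega^2$. Let $\epsilon\to0$.

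*Lower bound for $\tau^*$.* At a minimizer, $\pi/2-\alpha\le\omega\tau^*=O(\log^2g/g)$. By (2.2), $M\ge(1+o(1))\log g$, so $\omega\le(1+o(1))g/\log g$. Dropping the first term on the right of (4.10) gives the claim.

*Lower bound for $\tau^{\rm unif}$.* Consider $g\to\infty$, intervals $[0,a]$, and exponents $\xi=\rho+i\omega$ with $\rho\ge0$ and $\omega>0$, at delays $\tau_s=O(g^{-3/2})$. Write $\zeta=a(\xi+\beta)=re^{i\delta}$. The first inequality in (4.9), together with (4.8), gives
$$
\omega\tau_s\ge(\delta-\alpha)+\arctan\frac\beta\omega+\arctan\frac1{\theta\omega},\qquad\omega\tau_s\ge\frac\pi2-\alpha,\qquad\omega\le\frac g{|c|}. \tag{4.11}
$$
So $\omega\to\infty$ and $|c|(\pi/2-\alpha)\le g\tau_s\to0$. It follows that $\operatorname{Re}c\to0$ and $\alpha,\delta\to\pi/2$. By Theorem 2 and (2.2), $\operatorname{Im}c\to\infty$.

Rescale the interval to $[0,1]$ and normalize $\|\phi\|_2=1$. System (4.1) becomes
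$$
\phi''=-k^2\phi,\qquad\phi'(0)=\zeta\phi(0),\qquad\phi'(1)=-\zeta\phi(1),\qquad c=\frac\zeta2\Big(1+\frac{k^2}{\zeta^2}\Big).
$$
With $D=\|\phi'\|_2^2$ and $b=|\phi(0)|^2+|\phi(1)|^2>0$, identity (4.2) reads
$$
2c=\zeta+D/\zeta+b,\qquad\text{that is,}\qquad k^2=D+\zeta b.
$$
Real parts give $b\to0$. Imaginary parts give $r\to\infty$ and $D\le r^2$.

The function $\mathcal E=|\phi'|^2+\operatorname{Re}(k^2)|\phi|^2$ satisfies $\mathcal E(0)\le(r^2+|k|^2)b=o(r^2)$ and $|\mathcal E'|\le2rb\,|\phi||\phi'|$. Hence $D\le\sup\mathcal E=o(r^2)$, and $k=o(r)$. In particular $|c|\sim r/2$.

After choosing the sign of $k\ne0$, the boundary conditions give
$$
k+2\arctan(k/\zeta)=j\pi \tag{4.12}
$$
for an integer $j\ge1$. Thus $k\sim j\pi$ and $\operatorname{Im}k\sim2j\pi/r$, so that $rb\sin\delta=\operatorname{Im}k^2\sim4j^2\pi^2/r$. It follows that
$$
\delta-\alpha\sim-\operatorname{Im}\frac{k^2}{\zeta^2}=\frac{D\sin2\delta}{r^2}+\frac{b\sin\delta}r\ge(1+o(1))\frac{4\pi^2}{r^3}.
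$$
Inserting this in (4.11) gives
$$
\tau_s\ge(1+o(1))\Big(\frac{2\pi^2}{gr^2}+\frac{\Lambda r^2}{4g^2}\Big)\ge(1+o(1))\frac{\pi\sqrt{2\Lambda}}{g^{3/2}}.
$$

*Upper bound for $\tau^{\rm unif}$.* Take $r=(8\pi^2g/\Lambda)^{1/4}$ and $\zeta=re^{i\delta(\omega)}$. Equation (4.12) with $j=1$ has a solution $k=\pi(1-2/\zeta+O(r^{-2}))$, continuous in $\omega$, and $|c|\sim r/2$ uniformly. By the intermediate value theorem there is $\omega\sim2g/r$ with $|c|\sqrt{\omega^2+\theta^{-2}}=g$.

For this $\omega$ we have $\sin2\delta=O(r^{-3})$, and so $\delta-\alpha\sim4\pi^2/r^3$. The interval of length $a=r/|\beta+i\omega|$ has the exponent $i\omega$ when $\omega\tau_s$ equals the quantity (4.10). This delay is equivalent to $\pi\sqrt{2\Lambda}\,g^{-3/2}$. $\square$

## 5 Discussion

### 5.1 Shape and synchronization

Both qualitative observations of [12] have exact counterparts once the shape is free. Sparser connectivity never lowers the optimal threshold, and spatial extension helps precisely when $\beta<\beta_c$. In that range the optimum places more cells near the ends than at the centre. The advantage over a uniform interval becomes unbounded as inhibition grows, with $\tau^{\rm unif}/\tau^*$ of order $\sqrt g/\log^2g$.

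### 5.2 The line as a model of cortex

Theorem 4 shows that the need for a synaptic delay is special to the line. Three equal clusters that are not aligned are already unstable without any synaptic delay, provided the connectivity is long-ranged enough and the inhibition is strong. Thresholds computed on an interval should therefore not be carried over to a sheet.

### 5.3 Perspectives

For $0<\tau_s<\tau^*$ we have proved linear stability only, and have not excluded oscillations of large amplitude. We have not determined the direction of the Hopf bifurcation, nor whether the minimizer in (2.5) is always unique. The corresponding optimization problems in the plane, and for coupled excitatory and inhibitory populations, are left open.

## Appendix A. Proof of Proposition 1

The function $f$ is bounded and Lipschitz, so Picard iteration gives a unique global solution of (1.2).

Set $\bar X^i_t=u(t,r_i)+Y^i_t$ and
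$$
E^i_t=\frac1N\sum_jw_{ij}S(\bar X^j_{t-\tau_{ij}})-\int e^{-\beta d(r_i,y)}f\big(u(t-\tau_s-d(r_i,y),y)\big)\mu(dy).
$$
Given $r_i$, the summands with $j\ne i$ are independent and bounded, and their common mean is the integral. Hence $\mathbb E|E^i_t|\le CN^{-1/2}$.

By exchangeability, $e(t)=\mathbb E\sup_{0\le t'\le t}|X^i_{t'}-\bar X^i_{t'}|$ does not depend on $i$. Subtract the equations for $X^i$ and $\bar X^i$. The noise cancels, $w_{ij}\le1$, and $S$ is Lipschitz, so
$$
e(t)\le C\int_0^te(t')\,dt'+CtN^{-1/2}.
$$
Gronwall's lemma concludes the proof. $\square$

## References

1. Abramov, A.A., Aslanyan, A., Davies, E.B.: Bounds on complex eigenvalues and resonances. J. Phys. A **34**, 57–72 (2001)
2. Atay, F.M., Hutt, A.: Stability and bifurcations in neural fields with finite propagation speed and general connectivity. SIAM J. Appl. Math. **65**, 644–666 (2005)
3. Axler, S., Bourdon, P., Ramey, W.: Harmonic Function Theory, 2nd edn. Springer (2001)
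4. Brunel, N., Hakim, V.: Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. Neural Comput. **11**, 1621–1671 (1999)
5. Crandall, M.G., Rabinowitz, P.H.: The Hopf bifurcation theorem in infinite dimensions. Arch. Rational Mech. Anal. **67**, 53–72 (1977)
6. Desoer, C.A., Vidyasagar, M.: Feedback Systems: Input-Output Properties. Academic Press (1975)
7. Frank, R.L., Laptev, A., Seiringer, R.: A sharp bound on eigenvalues of Schrödinger operators on the half-line with complex-valued potentials. Oper. Theory Adv. Appl. **214**, 39–44 (2011)
8. Karabash, I.M., Koch, H., Verbytskyi, I.V.: Pareto optimization of resonances and minimum-time control. J. Math. Pures Appl. **138**, 313–355 (2020)
9. Marcus, C.M., Westervelt, R.M.: Stability of analog neural networks with delay. Phys. Rev. A **39**, 347–359 (1989)
10. Menger, K.: Untersuchungen über allgemeine Metrik. Math. Ann. **100**, 75–163 (1928)
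11. Omel'chenko, O.E., Laing, C.R.: Dynamic solutions of next generation neural field models with delays. arXiv:2604.22113 (2026)
12. Quiñinao, C., Touboul, J.: Limits and dynamics of randomly connected neuronal networks. arXiv:1306.5175 (2013)
13. Spek, L., Polner, M., Dijkstra, K., van Gils, S.A.: Dynamics of delayed neural field models in two-dimensional spatial domains. arXiv:2009.08362 (2020)
14. Sznitman, A.-S.: Topics in propagation of chaos. Lecture Notes in Math. **1464**, 165–251. Springer (1991)
15. Touboul, J.: Limits and dynamics of stochastic neuronal networks with random heterogeneous delays. J. Stat. Phys. **149**, 569–597 (2012)
16. Touboul, J.: Propagation of chaos in neural fields. Ann. Appl. Probab. **24**, 1298–1328 (2014)
17. van Gils, S.A., Janssens, S.G., Kuznetsov, Yu.A., Visser, S.: On local bifurcations in neural field models with transmission delays. J. Math. Biol. **66**, 837–887 (2013)
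18. Veltz, R., Faugeras, O.: Stability of the stationary solutions of neural field equations with propagation delays. J. Math. Neurosci. **1**, 1 (2011)
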